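# Relational Verification of Recursive against Iterative Programs from Block Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blatter, Kosmatov, Prevosto and Le Gall proved that a verification condition generator (VCGen) soundly verifies relational properties of programs with pointers and recursive procedures. Their theorem concerns partial correctness and relies on user-supplied invariants and procedure contracts. We extend it with contracts on loop-free, call-free blocks. These state which blocks commute, which can influence others, and which preserve a relation between the runs. The extended VCGen is sound and also establishes co-termination. It adds one global condition, on the control skeletons of the programs. This condition holds exactly when the block contracts entail both co-termination and the relation between the observed results. We decide it, without invariants or ranking functions, whenever one skeleton is non-recursive or is equivalent to a non-recursive one. The others may use arbitrary recursion. Without co-termination, the corresponding problem is not recursively enumerable. As a by-product, equivalence between a deterministic multitape pushdown automaton and a deterministic multitape finite automaton is decidable.

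## 1 Introduction

A function contract describes one call. Specifications such as non-interference or the correctness of an optimization compare several executions, and are called *relational properties* [1]. Blatter et al. [2] verify them by applying a VCGen to each program on its own memory state, which avoids self-composition and its extra separation hypotheses. Their main result, Theorem 3 of [2], is the soundness of this method. A sequel [3] adds relational procedure contracts.

*Motivation.* Both generators leave two tasks to the user. The first is to summarize loops and recursive procedures, which is hard when the programs do the same work in different orders. The second is to reason about termination, since a program that never returns satisfies every partial correctness property. The conclusion of [2] proposes *co-termination*, where all runs terminate or none does, as a direction for future work. We show that, for a class of properties, asking for co-termination allows both tasks to be automated.

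**Example 1 (Motivating Example).** Consider three blocks, two guards and two programs. Omitted branches are `skip`.

```
a:  x2 := x2 × x2 + *x1;  x1 := x1 + 1        t:  ¬(*x1 = 0)
b:  *x3 := *x3 × *x3 + 1                      h:  x4 <= x5
d:  x4 := x4 + x2 + *x3

c_it:       while t do { a; b }
c_rec:      call(y)
body of y:  if t then { a; d; if h then { call(y) }; b; call(y) }
```

Start them in states that satisfy $5<x_3<x_1$ and agree outside the secret locations $x_4,x_5$. Then both diverge, or both terminate in states that again agree outside $x_4,x_5$. The secret decides which executions of $b$ are postponed, and any number of them can be pending on the call stack. Yet the property rests on a few local facts, such as the commutation of $a$ and $b$. ∎

*Approach.* We split each program into loop-free, call-free *blocks* and a *skeleton* that holds its loops and calls. The existing VCGen checks relational contracts of the blocks, so all reasoning about pointers stays local. What remains is a question about skeletons. We translate it into an equality of formal series, and show that linear algebra over a division ring gives a finite certificate covering all call stacks.

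*Contributions.* This paper provides:

- an extension of Theorem 3 of [2] that uses block contracts and also proves co-termination;
- a proof that its skeleton condition is necessary and sufficient, relative to these contracts;
- a procedure that decides this condition under arbitrary recursion, provided that one skeleton is equivalent to a non-recursive one, which need not be supplied;
- a proof that no such procedure exists for partial correctness alone.

Completeness concerns what follows from the block contracts, not all true relational properties. The proofs have not been mechanized.

*Outline.* Sections 2 and 3 recall the language and the theorem of [2]. Section 4 introduces skeletons and block contracts, and Section 5 gives the decision procedure. The main theorem is in Section 6. Sections 7 and 8 discuss related work and conclude.

## 2 Syntax and Semantics of the $\mathcal L$ Language

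We use the language of [2]. A memory state is a function $\sigma:\mathbb N\to\mathbb N$. Location $x_i$ has value $\sigma(i)$, the expression $*x_i$ has value $\sigma(\sigma(i))$, and $\&x_i$ has value $i$. Expressions also use the usual arithmetic and Boolean operators, and are always defined.

Commands are `skip`, direct and indirect assignments, sequences, conditionals, loops, assertions and parameterless calls. A procedure environment $\psi$ gives the procedure bodies, and a contract environment $\phi$ gives their pre- and postconditions. Assertions are arbitrary predicates on states. Annotations do not affect execution. Execution is deterministic, so a command denotes a partial function on states.

## 3 Relational Properties

We write $\vec c=(c_1,\dots,c_n)$, and similarly for states.

**Definition 1 (Relational correctness).** Let $\hat P,\hat Q$ be predicates on $n$ states. The property $\psi:\{\hat P\}\,\vec c\,\{\hat Q\}$ holds if $\hat Q(\vec\sigma')$ whenever $\hat P(\vec\sigma)$ and each $c_k$ takes $\sigma_k$ to $\sigma'_k$. The property $\psi:[\hat P]\,\vec c\,[\hat Q]$ also requires that, from states satisfying $\hat P$, all the commands terminate or none does.

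The VCGen of [2] has three parts. The formula $\mathcal T_f$ checks procedure bodies against their contracts. The formula $\mathcal T_{ar}$ checks assertions, invariants and preconditions of calls. The formula $\mathcal T_{cr}$ propagates a postcondition backwards through the $n$ commands.

**Theorem 1 ([2, Theorem 3]).** Suppose that $\mathcal T_f(\phi,\psi)$ holds and that, for all $\vec\sigma$, $\hat P(\vec\sigma)$ implies both $\mathcal T_{ar}(\vec c,\vec\sigma,\phi)$ and $\mathcal T_{cr}(\vec c,\vec\sigma,\phi,\hat Q)$. Then $\psi:\{\hat P\}\,\vec c\,\{\hat Q\}$.

A *block* is a command without loops, calls or assertions. Blocks always terminate. For blocks, $\mathcal T_{cr}$ says exactly that their final states satisfy $\hat Q$.

## 4 Skeletons and Block Contracts

### 4.1 Names and Slices

A *signature* consists of disjoint finite sets $\mathcal B$ of block names and $\mathcal G$ of guard names, with a set $\mathrm{in}(e)\subseteq\mathcal B$ for each name $e$. This set lists the blocks that may influence $e$. We require $a\in\mathrm{in}(a)$ for every $a\in\mathcal B$.

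Distinct names $e,f$ are *dependent* if $e\in\mathrm{in}(f)$ or $f\in\mathrm{in}(e)$, and *independent* otherwise. For words of names, $w\equiv w'$ means that $w'$ arises from $w$ by swapping adjacent independent letters. We write $[w]$ for the class of $w$. We use the *projection lemma* [7]: $w\equiv w'$ if and only if the two words have the same letter counts and the same projection on every dependent pair.

Position $i$ of $w$ *feeds* position $j$ if $i<j$ and $w_i\in\mathrm{in}(w_j)$. For a set $\Lambda$ of names, the *slice* $\mathrm{sl}_\Lambda(w)$ keeps the positions from which a possibly empty chain of feeds leads to a letter of $\Lambda$.

**Remark 1.** Swapping independent letters preserves the feed relation, so slicing respects $\equiv$. The definition also gives $\mathrm{sl}_\Lambda(\mathrm{sl}_{\Lambda'}(w))=\mathrm{sl}_\Lambda(w)$ for $\Lambda\subseteq\Lambda'$, and
$$\mathrm{sl}_\Lambda(wa)=\begin{cases}\mathrm{sl}_{\Lambda\cup\mathrm{in}(a)}(w)\,a&\text{if }a\in\Lambda,\\ \mathrm{sl}_\Lambda(w)&\text{otherwise.}\end{cases}$$

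### 4.2 Skeletons

A *skeleton* is a main command with finitely many procedure bodies. These are built from block names, `skip`, sequences, conditionals, loops and calls. Conditions are Boolean combinations of guard names and constants. A skeleton is *non-recursive* if its call graph is acyclic.

A *query* is a pair $(t,[\mathrm{sl}_{\mathrm{in}(t)}(w)])$ with $t\in\mathcal G$ and $w\in\mathcal B^*$. A *valuation* $\nu$ maps queries to $\{0,1\}$. A skeleton runs under $\nu$ by recording the word $w$ of blocks executed so far. It evaluates a guard $t$ by applying $\nu$ to the query above.

**Definition 2 (Skeleton condition).** Let $O\subseteq\mathcal B$ be a set of *observed* names. Two skeletons are *$O$-equivalent* if, under every valuation, both diverge or both halt with words $w,w'$ such that $\mathrm{sl}_O(w)\equiv\mathrm{sl}_O(w')$. The condition $\mathcal T_s(\vec S,O)$ states that $S_1,\dots,S_n$ are pairwise $O$-equivalent.

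### 4.3 Block Contracts

Fix skeletons $S_1,\dots,S_n$ with $n\ge2$. Each name is declared either *shared* by all runs or *private* to one run. The names *available* in run $k$ are the shared ones and its private ones, and $S_k$ uses only these.

An *implementation* assigns, for each run, a block to every available block name and a Boolean expression to every available guard name. A shared name may have different code in different runs. Substitution turns the skeletons into commands $\vec c$ and procedure bodies $\psi$, taken up to annotations and renaming of procedures. Within a run, $\sigma\cdot w$ denotes the result of executing the blocks of $w$ from $\sigma$.

**Definition 3 (Coupling).** A *coupling* consists of skeletons, an implementation and a set $O$ as above, together with assertions $J_k$, binary assertions $E^k_\Lambda$ for $\Lambda\subseteq\mathcal B$, and an $n$-ary assertion $\hat R$. Its *block condition* $\mathcal T_b$ is the conjunction of the following, for every run $k$ and all names available in it.

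- **(B0)** Each $E^k_\Lambda$ is an equivalence relation on $J_k$, and $E^k_{\Lambda'}\subseteq E^k_\Lambda$ for $\Lambda\subseteq\Lambda'$. Moreover, $\hat R\subseteq J_1\times\dots\times J_n$.
- **(B1)** If $J_k(\sigma)$ and $a\notin\Lambda$, then $E^k_\Lambda(\sigma\cdot a,\sigma)$.
- **(B2)** If $a\in\Lambda$ and $E^k_{\Lambda\cup\mathrm{in}(a)}(\sigma,\rho)$, then $E^k_\Lambda(\sigma\cdot a,\rho\cdot a)$.
- **(B3)** If $J_k(\sigma)$ and the blocks $a,b$ are independent, then $E^k_{\mathcal B}(\sigma\cdot ab,\sigma\cdot ba)$.
- **(B4)** If $E^k_{\mathrm{in}(t)}(\sigma,\rho)$, then the guard $t$ has the same value in $\sigma$ and $\rho$.
- **(B5)** If $\hat R(\vec\sigma)$, then $\hat R(\sigma_1\cdot a,\dots,\sigma_n\cdot a)$ for each shared block $a$, and each shared guard has the same value in all runs.

The *exit assertion* of the coupling is
$$\hat R_O(\vec\sigma')\;\triangleq\;\exists\vec\rho.\ \hat R(\vec\rho)\wedge\bigwedge_k E^k_O(\sigma'_k,\rho_k).$$

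Intuitively, $E^k_\Lambda$ says that two states agree on the data for which the blocks in $\Lambda$ are responsible. Every clause is an implication between assertions or a relational property of blocks, which $\mathcal T_{cr}$ turns into a formula. If $\Lambda$ is represented by Boolean variables, each run contributes quadratically many formulas in the number of names.

The next two lemmas connect valuations with concrete executions.

**Lemma 1.** Assume $\mathcal T_b$ and $\hat R(\vec\sigma)$. There is a valuation $\nu$ such that each $c_k$ terminates from $\sigma_k$ exactly when $S_k$ halts under $\nu$. If all the skeletons halt under $\nu$ with equivalent $O$-slices, then the final states satisfy $\hat R_O$.

*Proof.* By (B1) with $\Lambda=\emptyset$, blocks preserve $J_k$. For words available in run $k$, we have
$$v\equiv v'\ \Rightarrow\ E^k_{\mathcal B}(\sigma_k\cdot v,\sigma_k\cdot v'),\qquad\text{and}\qquad E^k_\Lambda(\sigma_k\cdot w,\ \sigma_k\cdot\mathrm{sl}_\Lambda(w)).\tag{1}$$
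For the first fact, apply (B3) to one swap, then (B2) with $\Lambda=\mathcal B$ to the rest of the word, and conclude by transitivity. The second follows by induction on $w$, for all $\Lambda$ at once. The two cases of Remark 1 use (B2) and (B1) respectively.

If $t$ and the letters of $v$ are available in some run $k$, let $\nu(t,[v])$ be the value of $t$ in $\sigma_k\cdot v$. Give the remaining queries the value $0$. By (1), (B0) and (B4), the choice of $v$ in its class does not matter. The choice of $k$ does not matter either: if two runs qualify, all these names are shared and (B5) applies.

By (1) and (B4), the value of $t$ in $\sigma_k\cdot w$ is $\nu(t,[\mathrm{sl}_{\mathrm{in}(t)}(w)])$. So $c_k$ follows the control path that $S_k$ follows under $\nu$.

Finally, suppose that all $O$-slices are equivalent to a word $u$. Since $n\ge2$, its letters are shared. The states $\rho_k=\sigma_k\cdot u$ satisfy $\hat R$ by (B5), and witness $\hat R_O$ by (1). ∎

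**Lemma 2.** For any $\vec S$, $O$ and $\nu$, there are a coupling satisfying $\mathcal T_b$ and states satisfying $\hat R$ from which each $c_k$ terminates exactly when $S_k$ halts under $\nu$. If all terminate in states satisfying $\hat R_O$, then the $O$-slices under $\nu$ are equivalent.

*Proof.* Number the blocks $1,\dots,m$ and the guards $t_1,\dots,t_g$. Encode words injectively by $\langle\varepsilon\rangle=0$ and $\langle wa\rangle=m\langle w\rangle+a$. Define a state $\sigma_w$ as follows:

- $x_0$ holds $\langle w\rangle$;
- $x_j$ holds $g(\langle w\rangle+1)+j$, for $1\le j\le g$;
- for every word $v$, address $g(\langle v\rangle+1)+j$ holds $\nu(t_j,[\mathrm{sl}_{\mathrm{in}(t_j)}(v)])$.

In every run, implement $a$ by $x_0:=m\times x_0+a$, followed by the assignments $x_j:=g\times(x_0+1)+j$. Implement $t_j$ by $*x_j=1$. Then $\sigma_w\cdot a=\sigma_{wa}$, and executions from $\sigma_\varepsilon$ follow $\nu$.

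Let $J_k$ be the set of all $\sigma_w$. Let $E^k_\Lambda(\sigma_w,\sigma_{w'})$ mean $\mathrm{sl}_\Lambda(w)\equiv\mathrm{sl}_\Lambda(w')$. Let $\hat R$ say that all states equal the same $\sigma_w$. Remark 1 gives (B0)–(B2), and (B3)–(B5) hold by construction. The assertion $\hat R_O$ says that all final $O$-slices are equivalent. ∎

## 5 Deciding the Skeleton Condition

A *machine* is a pushdown system with an initial configuration $\kappa_0$. A configuration $(q,\gamma)$ consists of a control state and a stack, whose top is on the left. It is *halting* if $\gamma$ is empty. Each pair $(q,Z)$ of a state and a top symbol has exactly one of the following:

- one silent rule;
- one rule labelled by a block name;
- two rules labelled by the same guard name, one for each answer $0,1$.

A rule changes the state and replaces $Z$ by a word. Machines run under valuations as skeletons do. A run from any other configuration likewise starts with the empty word of blocks.

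Two machines are *equivalent* if they halt under the same valuations. A machine is *finite* if it has finitely many reachable configurations. We use the standard fact that the configurations reachable from a regular set, and those that can reach it, form effectively regular sets [8].

### 5.1 Reduction to Finite Valuations

A word of names is *read-once* if any two occurrences of a guard $t$ are separated by a block of $\mathrm{in}(t)$. A machine is read-once if the labels along each of its paths form such a word.

Every machine has an equivalent read-once version. It stores the last answer to $t$ in its control state until a block of $\mathrm{in}(t)$ is executed. While the answer is stored, a test of $t$ becomes a silent rule. This construction preserves finiteness. From now on, machines are read-once.

Let $\#_t(w)$ count the letters of $w$ in $\mathrm{in}(t)$. The *rank* of a query $(t,[v])$ is $\#_t(v)$. Since $\mathrm{sl}_{\mathrm{in}(t)}$ keeps all these letters, the queries to $t$ along a path have strictly increasing ranks. In particular, no path repeats a query.

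We identify a finite set $Y$ of queries with the *finite valuation* that is $1$ exactly on $Y$. For $m\ge1$ and $\delta:\mathcal G\times\mathbb Z/m\to\{0,1\}$, let $A^\delta$ be the machine $A$ modified as follows. It maintains every $\#_t$ modulo $m$, and exchanges the two answers to $t$ when $\delta(t,\#_t)=1$. This preserves the read-once property, finiteness and equivalence.

**Lemma 3.** Given $A$ and $B$, one can compute $m$ such that they are equivalent if and only if, for every $\delta:\mathcal G\times\mathbb Z/m\to\{0,1\}$, the machines $A^\delta$ and $B^\delta$ halt under the same finite valuations.

*Proof.* For each machine, each $(q,Z)$ and each $G\subseteq\mathcal G$, decide whether a nonempty path from $(q,Z)$ to some $(q,Z\gamma)$ uses only guards of $G$. If so, choose one. Let $m$ be a positive common multiple of the nonzero numbers $\#_t(\lambda)$, over all guards $t$ and chosen paths $\lambda$.

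Each $\delta$ defines a valuation through ranks modulo $m$. Running $A^\delta$ under $Y$ amounts to running $A$ under this valuation with the values on $Y$ flipped. So it suffices to show that inequivalent machines are separated by a finite modification of some $\delta$.

Suppose that, under $\nu$, one machine halts after asking only queries of rank at most $r$, and the other follows an infinite path. Let $G$ be the set of guards occurring infinitely often on that path. Infinitely many of its positions have a stack height below which the path never drops again. Infinitely many of those have the same pair $(q,Z)$.

Choose a prefix $\pi$ that ends at such a position and is long enough that only guards of $G$ occur later and $\#_t(\pi)>r$ for all $t\in G$. The segment up to the next such position shows that a path $\lambda$ was chosen for $(q,Z,G)$. Then $\pi\lambda^\omega$ is also an infinite path.

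Let $t$ occur in $\lambda$. The read-once property gives $\#_t(\lambda)\ge1$. Moving an occurrence of $t$ forward by one copy of $\lambda$ adds $\#_t(\lambda)$ to its rank and keeps its answer. Distinct occurrences have distinct ranks. So occurrences in $\lambda^\omega$ whose ranks are congruent modulo $m$ have the same answer, and some $\delta$ gives all the answers in $\lambda^\omega$.

Use $\nu$ on the queries of $\pi$ and of the halting run, and use $\delta$ elsewhere. The queries of $\lambda^\omega$ fall in the second case, since they do not repeat those of $\pi$ and have rank above $r$. Under this valuation, one machine still halts and the other follows $\pi\lambda^\omega$. ∎

### 5.2 The Series of a Configuration

For a word $w$ of blocks and guards, let $\mathrm{Qu}(w)$ be the set of queries $(t,[\mathrm{sl}_{\mathrm{in}(t)}(v)])$ such that $vt$ is a prefix of $w$. Let $\mathrm{core}(w)=\mathrm{sl}_{\mathcal G}(w)$. Let $\mathrm{live}(w)$ be the union of the sets $\mathrm{in}(e)$ over the letters $e$ of $\mathrm{core}(w)$. Then
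$$\mathrm{core}(ew)=\begin{cases}e\,\mathrm{core}(w)&\text{if }e\in\mathcal G\cup\mathrm{live}(w),\\ \mathrm{core}(w)&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 4.** For read-once words, $\mathrm{Qu}(w)=\mathrm{Qu}(w')$ if and only if $\mathrm{core}(w)\equiv\mathrm{core}(w')$.

*Proof.* The query at a guard position is formed from the positions that reach it by a nonempty chain of feeds. So taking the core and swapping independent letters both preserve $\mathrm{Qu}$. This gives one direction.

For the other, we may assume that $w$ is its own core, because the core of a read-once word is read-once. Since $a\in\mathrm{in}(a)$, each query contains an initial segment of the occurrences of each block $a$. We can therefore recover the following from $\mathrm{Qu}(w)$.

- The number of occurrences of a block is its largest count in a query, or zero if there is none.
- The number of occurrences of a guard $t$ is the number of queries to $t$.
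- For distinct blocks with $a\in\mathrm{in}(b)$, the number of $a$'s before the $i$-th $b$ can be read in any query containing at least $i$ occurrences of $b$.
- For $a\in\mathrm{in}(t)$, the number of $a$'s before the $i$-th $t$ is their count in the query to $t$ of $i$-th smallest rank.

These data determine all projections on dependent pairs, and the projection lemma applies. ∎

We now expand each test according to $tF_1+(1-t)F_0$, as in the arithmetization of read-once branching programs [4]. Replace the two rules for a guard $t$ by three *signed* rules:

- the rule for answer $1$, with letter $t$ and sign $+$;
- the rule for answer $0$, with letter $t$ and sign $-$;
- the rule for answer $0$, with no letter and sign $+$.

Other rules keep their labels and have sign $+$. A signed path $p$ has a read-once word $w_p$ and a sign, the product of the signs of its rules. Define
$$F(\kappa,\Lambda)=\sum_p\mathrm{sign}(p)\,[\mathrm{core}(w_p)],\qquad F(\kappa)=\sum_{\Lambda\subseteq\mathcal B}F(\kappa,\Lambda).$$
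The first sum is over signed paths from $\kappa$ to a halting configuration with $\mathrm{live}(w_p)=\Lambda$. These are formal series over classes of words, multiplied by concatenation.

Let $C_\kappa(Y)$ be the sum of the signs of the signed halting paths from $\kappa$ with $\mathrm{Qu}(w_p)=Y$. Let $h_\kappa(Y)$ be $1$ if the machine halts from $\kappa$ under $Y$, and $0$ otherwise.

**Lemma 5.** The sums defining $C_\kappa(Y)$ and the coefficients of $F$ are finite, and
$$h_\kappa(Y)=\sum_{Y'\subseteq Y}C_\kappa(Y').\tag{3}$$
For read-once $w$, the coefficient of $[\mathrm{core}(w)]$ in $F(\kappa)$ is $C_\kappa(\mathrm{Qu}(w))$. Two machines halt under the same finite valuations if and only if their series $F(\kappa_0)$ are equal.

*Proof.* Consider the tree of signed paths from $\kappa$ with $\mathrm{Qu}(w_p)\subseteq Y$. It branches only at tests whose query is in $Y$, hence at most $|Y|$ times on each branch. It thus contains at most $3^{|Y|}$ halting paths.

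Group these by their underlying machine path. The sum of the signs in a group is a product with one factor per query $x$. The factor is $\mathbf 1_{x\in Y}$ for answer $1$, and $1-\mathbf 1_{x\in Y}$ for answer $0$. The product is $1$ if this path is the run under $Y$, and $0$ otherwise. This proves (3).

Lemma 4 identifies the coefficients. By induction on $|Y|$, equation (3) shows that $h_\kappa$ and $C_\kappa$ determine each other, which gives the last claim. ∎

Next we derive equations for these series. Form a weighted graph on pairs $(\kappa,\Lambda)$. Each signed rule taking $\kappa$ to $\kappa'$, together with each $\Lambda'\subseteq\mathcal B$, gives one edge.

- If the rule has a letter $e\in\mathcal G\cup\Lambda'$, the edge goes from $(\kappa,\Lambda'\cup\mathrm{in}(e))$ to $(\kappa',\Lambda')$. Its weight is $\pm[e]$, with the sign of the rule.
- Otherwise, it goes from $(\kappa,\Lambda')$ to $(\kappa',\Lambda')$ and has weight $1$.

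Call $(\kappa,\emptyset)$ *final* if $\kappa$ is halting. By (2), read backwards along a path, $F(\kappa,\Lambda)$ is the sum of the weights of the paths from $(\kappa,\Lambda)$ to final pairs.

A pair $(\kappa,\Lambda)$ is *useful* if it has such a path and $\kappa$ is reachable from $\kappa_0$ in the machine. On useful pairs $\xi$, we have
$$F(\xi)=1\ \text{ if $\xi$ is final},\qquad F(\xi)=\sum_{\xi\xrightarrow{\omega}\xi',\ \xi'\text{ useful}}\omega\,F(\xi')\ \text{ otherwise}.\tag{4}$$
The weighted graph is that of a pushdown system with control states $(q,\Lambda)$. So the useful pairs form an effectively regular set.

**Lemma 6.** For each useful pair and each $\ell$, only finitely many paths from it stay in useful pairs and carry at most $\ell$ letters. Consequently, the coefficients of $F(\kappa_0)$ are computable.

*Proof.* By König's lemma, it suffices to exclude an infinite path of weight-$1$ edges through useful pairs. On such a path, $\Lambda$ is constant and every executed block is outside $\Lambda$.

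At a silent step, there is no other outgoing edge. At a block $a$ there is none either, since an edge carrying $a$ requires $\mathrm{in}(a)\subseteq\Lambda$, and $a\in\mathrm{in}(a)$. At a guard $t$, another edge requires $\mathrm{in}(t)\subseteq\Lambda$. By the read-once property, each such guard is tested at most once on the path.

From some point on, the path is therefore the only way to continue. Its pairs cannot then reach a final pair, a contradiction. Coefficients are computed by exploring these finite trees. ∎

### 5.3 Rationality of All Reachable Configurations

A series is *rational* if it has the form $\sum_w(uM_wv)\,[w]$. Here $u$ and $v$ are integer row and column vectors, and $M_w$ is the product of square integer matrices $M_e$ along the word $w$.

For a finite machine, $F(\kappa_0)$ is rational. Indeed, there are finitely many useful pairs, and the weight-$1$ edges between them are acyclic by Lemma 6, so they can be eliminated.

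Rational series are closed under sums. They are also closed under restriction to a regular language that is a union of classes, by a product with a deterministic automaton.

Finally, they are closed under quotients. The quotient $w^{-1}F$ has at $[y]$ the coefficient that $F$ has at $[wy]$. It suffices to treat one letter $e$. The words equivalent to $ey$ are, uniquely, the words $w_1ew_2$ such that all letters of $w_1$ are independent of $e$ and $w_1w_2\equiv y$. So $e^{-1}F$ is represented by
$$(u\ \ 0),\qquad \begin{pmatrix}\chi_fM_f&M_eM_f\\0&M_f\end{pmatrix}\text{ for each letter }f,\qquad\begin{pmatrix}M_ev\\v\end{pmatrix},$$
where $\chi_f$ is $1$ if $f$ is independent of $e$, and $0$ otherwise.

The next lemma uses determinism: fixing finitely many answers drives the machine to any given reachable configuration.

**Lemma 7.** If $F(\kappa_0)$ is rational, so is $F(\kappa,\Lambda)$ for every reachable $\kappa$ and every $\Lambda$.

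*Proof.* Fix a machine path $\pi$ from $\kappa_0$ to $\kappa$. Let $w$ be its word of blocks and guards, $u$ its word of blocks, and $Y_\pi$ the set of queries it answers by $1$. For $V\subseteq Y_\pi$, let $w_V$ be $w$ with all guards erased except those asking a query of $V$.

A query $(t,[v])$ of a run from $\kappa$ becomes, after $\pi$, the query
$$\iota(t,[v])=(t,[\mathrm{sl}_{\mathrm{in}(t)}(uv)]).$$
The map $\iota$ is injective. To see this, note that the slice is $u'v$ for a subword $u'$ of $u$. If $a$ occurs in $v$, then $u'$ contains all $|u|_a$ occurrences of $a$ in $u$. Deleting the first $|u|_a$ occurrences of each $a$, or all of them if there are fewer, therefore recovers $v$. This deletion respects $\equiv$.

Let $L$ be the set of words $y$ such that $\mathrm{core}(y)=y$, $\mathrm{live}(y)=\Lambda$, and $wy$ is read-once. It is regular, by (2), and is a union of classes. The series $F(\kappa,\Lambda)$ is the restriction of $F(\kappa)$ to $L$.

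Fix $y\in L$ and put $Y=\mathrm{Qu}(y)$. Since $wy$ is read-once, $\iota(Y)$ contains no query of $\pi$. For $Y'\subseteq Y$, the run from $\kappa_0$ under $Y_\pi\cup\iota(Y')$ therefore starts with $\pi$. It never repeats a query of $\pi$, and $\iota$ is injective, so it continues as the run from $\kappa$ under $Y'$. By (3),
$$h_\kappa(Y')=h_{\kappa_0}(Y_\pi\cup\iota(Y'))=\sum_{Y''\subseteq Y'}\ \sum_{V\subseteq Y_\pi}C_{\kappa_0}(V\cup\iota(Y'')).$$
Comparing with (3) for $\kappa$, by induction on $|Y'|$, yields
$$C_\kappa(Y)=\sum_{V\subseteq Y_\pi}C_{\kappa_0}(V\cup\iota(Y)).$$

Now $V\cup\iota(Y)=\mathrm{Qu}(w_Vy)$. Also $\mathrm{core}(w_Vy)=z_Vy$, where $z_V=\mathrm{sl}_{\mathcal G\cup\Lambda}(w_V)$ does not depend on $y$. By Lemma 5, $F(\kappa,\Lambda)$ is the restriction to $L$ of $\sum_Vz_V^{-1}F(\kappa_0)$. It is thus rational. ∎

### 5.4 A Computable Division Ring

Following Harju and Karhumäki [10], we place the series in a division ring. We use position-indexed variables, as in the letterplace embedding [14].

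Order the names. Let $K$ be the field of rational functions over $\mathbb Q$ in variables $z_{e,f,i}$, for dependent $e<f$ and $i\in\mathbb Z$. For a name $g$, let $\theta_g$ be the automorphism that sends $z_{e,f,i}$ to $z_{e,f,i+1}$ if $g\in\{e,f\}$, and fixes it otherwise. These automorphisms commute.

Let $R$ be the ring of polynomials over $K$ in commuting variables $X_g$, with $X_g\,k=\theta_g(k)X_g$ for $k\in K$. Order the integer exponent vectors by total degree, and then lexicographically. We use two classical results.

- The series with well-ordered support and this multiplication form a division ring $\mathbb D$. This is the Mal'cev–Neumann theorem [13, §14].
- An iterated skew polynomial ring over a field, twisted by automorphisms, is a Noetherian domain and hence an Ore domain [9, Chs. 1 and 6]. So the fractions $rs^{-1}$, with $r,s\in R$ and $s\ne0$, form a division ring $D\subseteq\mathbb D$.

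For $x\in\mathbb D$, let $\mathrm{ord}(x)$ be the least total degree in its support, with $\mathrm{ord}(0)=\infty$. The order of a product is the sum of the orders, and the order of a sum is at least their minimum. Call an element or matrix *integral* if all its entries have order at least $0$.

The ring $D$ is computable. Its operations require only common multiples in $R$, which exist by the Ore property and can be found by enumeration. Equality is decidable, and $\mathrm{ord}(rs^{-1})=\mathrm{ord}(r)-\mathrm{ord}(s)$.

Map each name $e$ to $\bar e=\bigl(\prod_fz_{e,f,0}\bigr)X_e$, where $f$ ranges over the dependent names above $e$. The image of a word is a monomial. Its $X$-exponents are the letter counts. It contains $z_{e,f,i}$ exactly when letter number $i$ of the projection on $\{e,f\}$ is $e$, counting from $0$.

By the projection lemma, two words have the same image exactly when they are equivalent. Our series therefore embed in $\mathbb D$ as integral elements, and we identify them with their images.

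A rational series equals $u(I-\sum_eM_e\bar e)^{-1}v$. It belongs to $D$, because a square matrix over $D$ that is invertible over $\mathbb D$ has trivial kernel and is thus invertible over $D$.

### 5.5 Finite Certificates for Unbounded Stacks

Since useful pairs form a regular set, a deterministic finite automaton can read a stack $\gamma$ from bottom to top and determine for which $s=(q,\Lambda)$ the pair $((q,\gamma),\Lambda)$ is useful. Call its reachable states *types*. We write $U_\tau$ for this set of $s$ when $\gamma$ has type $\tau$, and $\alpha\tau$ for the type of $\alpha\gamma$. The empty stack has type $\tau_0$.

For $\gamma$ of type $\tau$, let $f(\gamma)$ be the column vector of the series $F((q,\gamma),\Lambda)$, indexed by $U_\tau$. All entries of $f(\varepsilon)$ are $1$.

**Definition 4 (Certificate).** A *certificate* consists of integral matrices over $D$: a $U_\tau\times U_\tau$ matrix $\Pi_\tau$ for each type, and a $U_{Z\tau}\times U_\tau$ matrix $N_{Z,\tau}$ for each type and stack symbol. Put $N_{\varepsilon,\tau}=I$ and $N_{Z\alpha,\tau}=N_{Z,\alpha\tau}N_{\alpha,\tau}$. We require
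$$\Pi_{\tau_0}f(\varepsilon)=f(\varepsilon),\qquad \Pi_{Z\tau}N_{Z,\tau}=N_{Z,\tau},\tag{5}$$
and, for each $s\in U_{Z\tau}$,
$$(N_{Z,\tau})_s\,\Pi_\tau=\sum\omega\,(N_{\alpha,\tau})_{s'}\,\Pi_\tau.\tag{6}$$
Subscripts $s,s'$ select rows. The sum is over the weighted pushdown rules $(s,Z)\xrightarrow{\omega}(s',\alpha)$ with $s'\in U_{\alpha\tau}$.

Candidate certificates are finite objects, and they can be enumerated and checked.

**Lemma 8.** Every certificate satisfies $f(\gamma)=N_{\gamma,\tau_0}f(\varepsilon)$ for all $\gamma$. In particular, it gives $F(\kappa_0)$ as an explicit element of $D$.

*Proof.* Put $x(\gamma)=N_{\gamma,\tau_0}f(\varepsilon)$. This vector is integral. By (5), $\Pi_\tau x(\gamma)=x(\gamma)$ when $\gamma$ has type $\tau$. Multiplying (6) on the right by $x(\gamma)$ shows that $x$ solves (4).

The difference $x-f$ is thus integral, vanishes at final pairs, and satisfies the recurrence of (4) elsewhere. Unfold this recurrence from any useful pair, stopping at a final pair or after $\ell$ letters. By Lemma 6, the unfolding is finite. Each remaining term is a weight of order $\ell$ times an integral element. So every entry of $x-f$ has order at least $\ell$, for all $\ell$, and is zero. ∎

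**Lemma 9.** If $F(\kappa_0)$ is rational, then a certificate exists.

*Proof.* By Lemma 7, every $f(\gamma)$ has entries in $D$. Let $W_\tau$ be the right $D$-vector space spanned by the $f(\gamma)$ with $\gamma$ of type $\tau$.

We first show that every right subspace $W$ of a space $D^U$, with $U$ finite, has an integral projection onto it. We use induction on the dimension, taking the zero matrix for $W=0$. Otherwise, choose a nonzero $x\in W$ and an entry $x_i$ of least order. After multiplying on the right by $x_i^{-1}$, the vector $x$ is integral and $x_i=1$. Let $e_i$ be the $i$-th unit row, and let $\Pi'$ be an integral projection onto $\{y\in W:y_i=0\}$. Then
$$\Pi=xe_i+\Pi'(I-xe_i)$$
is integral, has image in $W$, and fixes $W$. Choose such a projection $\Pi_\tau$ for each $W_\tau$.

For $s\in U_{Z\tau}$ and $s'\in U_\tau$, let $M_{Z,\tau}(s,s')$ be the sum of the weights of the paths from $(s,Z)$ to $(s',\varepsilon)$. Placed above a stack of type $\tau$, these paths stay in useful pairs. By Lemma 6, the sum is a well-defined series, and so is integral. Splitting a halting path where it first uncovers $\gamma$ gives
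$$f(Z\gamma)=M_{Z,\tau}f(\gamma)\qquad\text{for all $\gamma$ of type }\tau.$$

The entries of $M_{Z,\tau}$ need not lie in $D$. Set $N_{Z,\tau}=M_{Z,\tau}\Pi_\tau$, which is integral. Each column of $\Pi_\tau$ is a finite right $D$-combination of vectors $f(\gamma)$. The corresponding column of $N_{Z,\tau}$ is the same combination of the vectors $f(Z\gamma)$. It therefore has entries in $D$ and belongs to $W_{Z\tau}$. Together with $f(\varepsilon)\in W_{\tau_0}$, this gives (5).

Finally, $N_{\alpha,\tau}f(\gamma)=f(\alpha\gamma)$ for all $\gamma$ of type $\tau$. By (4), equation (6) holds with any such $f(\gamma)$ in place of $\Pi_\tau$. By right linearity, it holds for every column of $\Pi_\tau$. ∎

**Theorem 2 (Machine equivalence).** There is a procedure that takes two machines and, if it stops, correctly reports whether they are equivalent. It stops if they are inequivalent. It also stops if one of them is equivalent to some finite machine.

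*Proof.* Make the machines read-once and compute $m$ by Lemma 3. For each of the finitely many $\delta$, start two searches, running all of them in parallel. The first looks for a coefficient on which the initial series of $A^\delta$ and $B^\delta$ differ. The second looks for a certificate for each machine, and then compares the two series in $D$.

Answer "no" as soon as a difference is found. Answer "yes" once equality is established for all $\delta$. Lemmas 3, 5 and 8 give correctness.

If the machines are inequivalent, some search of the first kind succeeds. Suppose that both are equivalent to a finite machine $C$, which we may take to be read-once. By Lemma 5, the series of $A^\delta$ and $B^\delta$ equal that of $C^\delta$, which is rational. By Lemma 9, all searches of the second kind succeed. ∎

**Corollary 1.** It is decidable whether a deterministic multitape pushdown automaton and a deterministic multitape finite automaton accept the same tuples of words. Here tapes are one-way and have endmarkers.

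*Proof.* Give each tape a block $a$ that advances its head, with $\mathrm{in}(a)=\{a\}$. Add enough guards $t$ with $\mathrm{in}(t)=\{a\}$ that their tuples of answers can be mapped onto the alphabet with its endmarker. A valuation then describes an arbitrary infinite word on each tape.

Simulate each automaton without moving past an endmarker. On rejection, diverge. On acceptance, advance every head to its first endmarker and empty the stack. The resulting machine halts exactly when all tapes have an endmarker and the words before them form an accepted tuple. One of the two machines is finite, so Theorem 2 applies. ∎

## 6 Verification of Relational Properties

We now add couplings to the VCGen. Let $\mathcal C$ be a finite, possibly empty, family of couplings. Coupling $j$ concerns a subsequence $I_j$ of the runs, and its implementation yields the corresponding commands of $\vec c$ and their procedure bodies in $\psi$. The family contributes the hypothesis
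$$H_{\mathcal C}(\vec\sigma,\vec\sigma')\;\triangleq\;\bigwedge_j\Bigl(\hat R^j(\vec\sigma|_{I_j})\Rightarrow\hat R^j_{O_j}(\vec\sigma'|_{I_j})\Bigr).$$

**Theorem 3 (Relational VCGen with block contracts).**

1. *Soundness.* Suppose that $\mathcal T_f(\phi,\psi)$ holds, that every coupling of $\mathcal C$ satisfies $\mathcal T_b$ and $\mathcal T_s$, and that for all $\vec\sigma$,
$$\hat P(\vec\sigma)\Rightarrow\mathcal T_{ar}(\vec c,\vec\sigma,\phi)\wedge\mathcal T_{cr}\bigl(\vec c,\vec\sigma,\phi,\ \lambda\vec\sigma'.\,H_{\mathcal C}(\vec\sigma,\vec\sigma')\Rightarrow\hat Q(\vec\sigma')\bigr).\tag{7}$$
Then $\psi:\{\hat P\}\,\vec c\,\{\hat Q\}$. Moreover, the runs in $I_j$ co-terminate from all states satisfying $\hat R^j$.

2. *Completeness relative to block contracts.* For any skeletons $\vec S$ and set $O$, the condition $\mathcal T_s(\vec S,O)$ holds if and only if $\psi:[\hat R]\,\vec c\,[\hat R_O]$ holds for every coupling over $\vec S,O$ that satisfies $\mathcal T_b$.

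3. *Effectiveness.* There is a procedure for $\mathcal T_s(\vec S,O)$ that never gives a wrong answer and always stops when the condition fails. It also stops whenever some $S_k$ is $O$-equivalent to a non-recursive skeleton, in particular when some $S_k$ is non-recursive.

For empty $\mathcal C$, part 1 is Theorem 3 of [2]. At the other extreme, take one coupling of all the runs, with $\hat P\Rightarrow\hat R$ and $\hat R_O\Rightarrow\hat Q$. With all program annotations set to `True`, both $\mathcal T_f$ and (7) hold trivially. The property $\psi:[\hat P]\,\vec c\,[\hat Q]$ then follows from $\mathcal T_b$ and $\mathcal T_s$ alone.

*Proof.* By Lemma 1, $\mathcal T_b$ and $\mathcal T_s$ imply $\psi:[\hat R]\,\vec c\,[\hat R_O]$ for the runs of a coupling. This gives the co-termination claim of part 1 and one direction of part 2.

For the rest of part 1, fix $\vec\sigma$ satisfying $\hat P$, and suppose that the runs terminate in $\vec\sigma'$. We have just shown $H_{\mathcal C}(\vec\sigma,\vec\sigma')$. Apply Theorem 1 with the precondition "equal to $\vec\sigma$" and the postcondition appearing in (7). It gives $H_{\mathcal C}(\vec\sigma,\vec\sigma')\Rightarrow\hat Q(\vec\sigma')$, and hence $\hat Q(\vec\sigma')$.

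For the other direction of part 2, take a valuation that violates $\mathcal T_s$. Lemma 2 gives a coupling that satisfies $\mathcal T_b$ and violates either co-termination or $\hat R_O$.

For part 3, add a fresh guard $o$ with $\mathrm{in}(o)=O$. At the end of each main command, test $o$ and diverge if it is false. Two original skeletons are $O$-equivalent exactly when the modified ones halt under the same valuations. Indeed, equivalent slices give the same final query. Conversely, if only one original skeleton halts, answer all queries to $o$ by $1$. If both halt with inequivalent slices, give their final queries different answers.

Turn each modified skeleton into a machine whose stack holds the current control point and the return points. A non-recursive skeleton gives a finite machine. Run the procedure of Theorem 2 on all pairs in parallel. If $\mathcal T_s$ fails, one pair is refuted. If it holds and some $S_k$ has a non-recursive equivalent, then all the machines are equivalent to a finite one, and every pair is confirmed. ∎

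**Example 2.** In Example 1, let $a,b,t$ be shared and let $d,h$ be private to $c_{rec}$. Take $O=\{a,b\}$ and
$$\mathrm{in}(a)=\mathrm{in}(t)=\{a\},\quad\mathrm{in}(b)=\{b\},\quad\mathrm{in}(d)=\{a,b,d\},\quad\mathrm{in}(h)=\{d\}.$$
In both runs, let $J$ be $5<x_3<x_1$. Let $E_\Lambda$ relate states of $J$ that agree outside $x_1,x_2,x_4,x_5,*x_3$, and that also agree

- on $x_1,x_2$ if $a\in\Lambda$,
- on $*x_3$ if $b\in\Lambda$,
- on $x_4,x_5$ if $d\in\Lambda$.

Let $\hat R=E_{\{a,b\}}$, so that $\hat R_O=\hat R$. The block condition holds because each block writes only its own group of locations and reads only unmodified locations and the groups named by $\mathrm{in}$.

The procedure establishes $\mathcal T_s$ without further input. As a check, let $j$ be least with $\nu(t,[a^j])=0$. If there is no such $j$, both skeletons diverge. Otherwise, by induction on $j-i$, a call of $y$ made after $i\le j$ executions of $a$ performs $a$ and $b$ exactly $j-i$ times each. Both $O$-slices are thus equivalent to $a^jb^j$.

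No annotation lets Theorem 1 prove even $\{\hat R\}(c_{it},c_{rec})\{\hat R\}$. Take states $\sigma,\rho$ in $J$ that falsify $t$ and differ only at address $0$. Both programs leave them unchanged. The precondition of $y$ must admit both, so its postcondition must too. That postcondition is all that $\mathcal T_{cr}$ retains about the result of the call. Its validity at $(\sigma,\sigma)$ would therefore force $\hat R(\sigma,\rho)$, which is false. ∎

Finally, Theorem 3 has no complete and effective analogue for the partial correctness properties of [2].

**Proposition 1.** Consider the instances $(S_1,S_2,O)$ such that $\psi:\{\hat R\}\,\vec c\,\{\hat R_O\}$ holds for every coupling satisfying $\mathcal T_b$. This set is not recursively enumerable, even when both skeletons are non-recursive.

*Proof.* By Lemmas 1 and 2, the property holds exactly when the $O$-slices are equivalent under every valuation for which both skeletons halt. We use the classical reduction for the intersection of two-tape automata [18].

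Take an instance $g_1,g_2$ of Post's correspondence problem, and encode two tapes as in Corollary 1. Skeleton $S_k$ reads a nonempty word $i_1\cdots i_m$ and an endmarker on the first tape. For each letter $i_j$, it checks the next letters of the second tape against $g_k(i_j)$. It then requires an endmarker on the second tape. It diverges if any check fails.

Append a fresh block $e$ to $S_2$, with $\mathrm{in}(e)=O=\{e\}$. The slices now differ whenever both skeletons halt. So the property holds exactly when the instance has no solution. ∎

## 7 Related Work

*Relational Property Verification.* The closest works are [2] and [3], which prove soundness for partial correctness and are mechanized in Coq. Alignment complete logics [16] and the relatively complete logic of [12] cover far more properties than our contracts describe. Their completeness theorems assert that suitable annotations or derivations exist, and do not decide whether they do. Cheng and Farzan [6] construct products of recursive programs, which must then be verified. Relative termination and co-termination are treated in [11,20] through summaries and constraint solving. Describing dependency and dead code by equivalence relations on states follows Benton [1], and our slices are a form of program slicing [22].

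*Decidable Program Equivalence.* For iterative schemas, Chandra [5] and Zakharov [24] decide equivalence under several forms of commutation, and Laurence et al. [15] treat linear, free, conservative schemas. Removing repeated tests by recording their answers goes back to Paterson [17]. For regular expressions, equivalence under commutation is decidable only when the commutation relation is transitive; see [23].

Harju and Karhumäki [10] decided equivalence of deterministic multitape finite automata using division rings, and Varricchio [21] treated rational series in partially commuting variables. When both machines are finite, these results can replace Sections 5.3–5.5. Sénizergues [19] decided equivalence of one-tape deterministic pushdown automata. Viewing configurations as vectors of series on which stack symbols act linearly comes from that work.

These theorems allow either commutation or recursion. To our knowledge, Theorem 2 and Corollary 1 are new in allowing both, with unrestricted recursion on one side. The steps that make this possible are Lemmas 7 and 9.

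## 8 Conclusion

We have extended the soundness theorem of [2] with block contracts and co-termination. The added skeleton condition is exact relative to these contracts. It is decided without invariants, alignments or ranking functions whenever one skeleton has a non-recursive equivalent.

Several questions remain. We give no complexity bound, and we do not know whether the skeleton condition is decidable for two arbitrary recursive skeletons. A Coq formalization is also left for future work. Certifying a positive answer would need the certificate checker and Lemmas 1, 3–6 and 8, but not the existence proof for certificates.
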